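# Two Classes Attain the Minimum Source-Channel Error Probability up to a Constant on Positive Channels at Regular Rates Above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest error probability with which a non-uniform discrete memoryless source can be sent over a discrete memoryless channel with positive transition probabilities. The rate that dominates Csiszár's exponent $E_J$ is assumed to lie strictly between the critical rate and capacity. Whenever partitioning the messages improves the random-coding exponent, we show that this probability equals, up to constant factors, the largest product of the optimal source-coding and channel-coding error probabilities at a common code size. If the dominant rate is regular, a second-order nondegeneracy condition, then at most two classes of i.i.d. codewords come within a constant factor of the best code. At a regular rate the order is $n^{-(1+\lambda)}e^{-nE_J}$ when partitioning helps, and $n^{-(1+\lambda)/2}e^{-nE_J}$ when the sphere-packing exponent is differentiable there, where $\lambda$ is the optimal dual parameter. In the former case we also find the minimax order for an unknown source.

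## I. Introduction

A discrete memoryless source with distribution $P_V$ on a finite alphabet $\mathcal V$ emits a message $\boldsymbol v\in\mathcal V^k$. Its codeword $\boldsymbol x_{\boldsymbol v}\in\mathcal X^n$ passes through a discrete memoryless channel $W$, and the receiver estimates $\boldsymbol v$ from the output $\boldsymbol y\in\mathcal Y^n$. We fix the transmission rate $t>0$, take $k=\lfloor tn\rfloor$, and write $p_e^\star(n)$ for the smallest error probability of any code.

Csiszár [1] found the exponent $E_J$ of $p_e^\star(n)$ above the critical rate by giving each source type its own codeword composition. This can beat Gallager's ensemble [2, Problem 5.16], in which all messages share one distribution, and Zhong et al. [3] identified the gain as a concave hull. Tauste Campo et al. [4] reduced the number of message classes to two. Moeini and Guillén i Fàbregas [5], whose paper is the starting point of this one, did the same for Csiszár's second expurgated exponent [6], using a threshold on the size of the type class.

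These results ignore subexponential factors. They leave open whether more classes, expurgation or some other design can beat two classes by an unbounded factor. We address this for non-uniform sources and positive channels, when the dominant rate is strictly between the critical rate and capacity.

- Whenever partitioning improves the exponent, Csiszár's sum of exponents holds as a product of error probabilities, up to constant factors (Theorem 2).
- At regular rates, defined in (7), we determine the exact order of $p_e^\star(n)$ and show that at most two classes attain it. The power of $1/n$ is $1+\lambda$ when partitioning helps and $(1+\lambda)/2$ when the sphere-packing exponent has no corner at that rate (Theorems 3 and 5).
- At a regular corner, a two-class partition of the form used in [5] is minimax optimal up to a constant for an unknown source (Theorem 4).

All of these follow from a Kraft inequality for the error probabilities of individual messages (Theorem 1). Nothing is claimed about $p_e^\star(n)$ below the critical rate. In particular, we do not address the comparison of the two expurgated exponents raised in [5], [6].

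*Notation:* Logarithms are natural and $\|\cdot\|$ is the maximum norm. The type of $\boldsymbol y$ is $\hat P_{\boldsymbol y}$, and $\mathcal T^k(P)$ is a type class. The error probability given message $\boldsymbol v$ is $p_e(\boldsymbol v)$. The symbols $K$ and $\kappa$ denote positive constants that do not depend on $n$ or on the code, and may change from line to line. We write $f_n\asymp g_n$ if $\kappa g_n\le f_n\le Kg_n$ for all large $n$. Finally, $d\triangleq|\mathcal Y|$ and $w\triangleq\min_{x,y}W(y|x)$.

## II. Csiszár's Error Exponent

Throughout, $P_V$ has full support and is not uniform, $w>0$, and $tH(P_V)$ is below capacity. For $\rho\ge0$, put $\alpha\triangleq1/(1+\rho)$ and

$$E_s(\rho)\triangleq(1+\rho)\log\sum_vP_V(v)^\alpha,\qquad E_0(Q,\rho)\triangleq-\log\sum_y\Big(\sum_xQ(x)W(y|x)^\alpha\Big)^{1+\rho}.$$

Let $E_0(\rho)\triangleq\max_QE_0(Q,\rho)$, with concave hull $\overline E_0$ on $[0,\infty)$. The source reliability function is $e(R)\triangleq\sup_{\rho\ge0}\{\rho R-E_s(\rho)\}$, and the sphere-packing exponent is $E_{\rm sp}(R)\triangleq\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}$. In the primal [1] and dual [3] domains, Csiszár's exponent is

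$$E_J\triangleq\min_R\{te(R/t)+E_{\rm sp}(R)\}=\max_{\rho\ge0}\{\overline E_0(\rho)-tE_s(\rho)\}.\tag{1}$$

Since $E_s$ is strictly convex, the maximizer $\lambda>0$ is unique. The *dominant rate* is

$$R^\star\triangleq tE_s'(\lambda)=tH(\tilde P),\qquad\tilde P(v)\propto P_V(v)^{1/(1+\lambda)}.\tag{2}$$

The gap between $E_0$ and its supporting line of slope $R^\star$ is

$$\Delta(\rho)\triangleq E_{\rm sp}(R^\star)+\rho R^\star-E_0(\rho)\ge0.\tag{3}$$

Let $\mathcal Z$ be the zero set of $\Delta$, with smallest element $\rho_-$ and largest element $\rho_+$. Thus $E_{\rm sp}$ has a corner at $R^\star$ exactly when $\rho_-<\rho_+$. As checked in Section V-A,

$$E_J=E_{\rm sp}(R^\star)+\lambda R^\star-tE_s(\lambda),\qquad\rho_-\le\lambda\le\rho_+.\tag{4}$$

Our last standing assumption is that $R^\star$ is strictly between the critical rate and capacity, that is,

$$0<\rho_-\le\rho_+<1.\tag{5}$$

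Gallager's single-class exponent is $E_G\triangleq\max_{0\le\rho\le1}\{E_0(\rho)-tE_s(\rho)\}$. We say that *partitioning helps* if $E_J>E_G$, and we have

$$E_J>E_G\iff\lambda\notin\mathcal Z.\tag{6}$$

We call $R^\star$ *regular* if

$$\liminf_{\rho\to\rho_0}\frac{\Delta(\rho)}{(\rho-\rho_0)^2}>0\quad\text{for every }\rho_0\in\mathcal Z.\tag{7}$$

For $\rho>0$, fix a maximizer $Q_\rho$ of $E_0(\cdot,\rho)$ and define the output distribution

$$q_\rho(y)\triangleq e^{E_0(\rho)}\Big(\sum_xQ_\rho(x)W(y|x)^\alpha\Big)^{1+\rho}.$$

We use Gallager's optimality conditions in the following form.

**Lemma 1** ([2, Theorem 5.6.5]). *For every $x$, with equality if $Q_\rho(x)>0$,*

$$z_\rho(x)\triangleq\sum_yW(y|x)^\alpha q_\rho(y)^{1-\alpha}\ge e^{-\alpha E_0(\rho)}.$$

Polynomial prefactors have been studied for the two component problems. For source coding they go back to Csiszár and Longo [7]. For equiprobable messages, the order $n^{-(1+\rho)/2}$ appears in Dobrushin's work on symmetric channels [8], in the random-coding bounds of [9], [10], and in the sphere-packing bounds of [11], [12] for symmetric channels or constant-composition codes. The additional issue here is how messages of very different probabilities share the output space.

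## III. Main Results

We first give a bound that holds for any finite message set. We then apply it to a known source and to an unknown one.

### A. A Kraft Inequality for Error Probabilities

For $\rho,b>0$, let

$$F_n(\rho,b)\triangleq n^{-(1+\rho)/2}\,b^{-\rho}\,e^{-nE_0(\rho)}.$$

Divide $\mathbb R^d$ into the half-open cubes of the grid $n^{-1/2}\mathbb Z^d$, called *cells*. An *allocation* on a set of messages is a family of positive pairs $(\rho_{\boldsymbol v},b_{\boldsymbol v})$ such that

$$\sum_{\boldsymbol v:\ q_{\rho_{\boldsymbol v}}\in\mathcal B}b_{\boldsymbol v}\le1\quad\text{for every cell }\mathcal B.\tag{8}$$

In particular, $\sum_{\boldsymbol v}b_{\boldsymbol v}\le1$ suffices.

**Theorem 1.** *Let $W$ be a positive channel with positive capacity, and let $n\ge2$.*

*(a) Let $I\subset(0,1)$ be compact. Take an allocation with all $\rho_{\boldsymbol v}\in I$, and draw the codewords independently, that of $\boldsymbol v$ from $Q_{\rho_{\boldsymbol v}}^n$. There is a decoder, depending only on $W$, the allocation and the codebook, such that*

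$$\mathbb E[p_e(\boldsymbol v)]\le K F_n(\rho_{\boldsymbol v},b_{\boldsymbol v})\quad\text{for all }\boldsymbol v,$$

*where $K$ depends only on $W$ and $I$.*

*(b) For every code, there is an allocation on all but at most two of the messages with $p_e(\boldsymbol v)<1/2$ such that*

$$p_e(\boldsymbol v)\ge\kappa_0^{1+\rho_{\boldsymbol v}}F_n(\rho_{\boldsymbol v},b_{\boldsymbol v}),$$

*where $\kappa_0\in(0,1)$ depends only on $W$.*

**Remark 1.** Suppose that a class $\mathcal A_c$ has a common parameter $\rho$ and total weight one. By Hölder's inequality, the least value of $\sum_{\boldsymbol v\in\mathcal A_c}P_V^k(\boldsymbol v)F_n(\rho,b_{\boldsymbol v})$ is

$$n^{-(1+\rho)/2}e^{-nE_0(\rho)}\Big(\sum_{\boldsymbol v\in\mathcal A_c}P_V^k(\boldsymbol v)^\alpha\Big)^{1+\rho}.$$

Apart from the prefactor, this is the class term of [4, Theorem 1], whose expurgated version is [5, Corollary 1]. Part (b) is a converse of the same form that applies to arbitrary codes. Its parameters may lie outside $(0,1)$, and the proofs below account for this.

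The proof draws on several earlier ideas. Choosing $\rho$ by continuity comes from [13], and a grid of output distributions at spacing $n^{-1/2}$ from [14]. The two factors $n^{-1/2}$ in the random-coding analysis are obtained as in [15, Lemma 47] and [9], [10]. Class weights that sum to one appear in the unequal-protection bounds of [16].

### B. The Product Formula

Let $p_1\ge p_2\ge\cdots$ be the message probabilities, padded with zeros. We call the index $r$ the *rank*. The best source code of size $M$ has error probability $\epsilon_{\rm s}(M)\triangleq\sum_{r>M}p_r$. Let $\epsilon_{\rm ch}(M)$ be the least average error probability of $M$ equiprobable messages over $W^n$, and define

$$\Pi_n\triangleq\max_{M\ge1}\ \epsilon_{\rm s}(M)\,\epsilon_{\rm ch}(M).$$

A finite-length form of the converse argument in [1] gives $p_e^\star(n)\ge\Pi_n$. The next theorem reverses this inequality, without assuming regularity.

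**Theorem 2.** *Under the standing assumptions of Section II, if partitioning helps, then for all large $n$*

$$\Pi_n\le p_e^\star(n)\le K\,\Pi_n.$$

### C. Two-Class Partition of the Source Sequences

Let $M_\star\triangleq\sqrt n\,e^{nR^\star}$.

**Theorem 3.** *Under the standing assumptions, let $R^\star$ be regular and let $\rho_-<\lambda<\rho_+$, which holds whenever partitioning helps. Then*

$$p_e^\star(n)\asymp n^{-(1+\lambda)}e^{-nE_J}.$$

*This order is attained, under maximum a posteriori decoding, by drawing the codewords of the $\lfloor M_\star\rfloor$ most probable messages from $Q_{\rho_+}^n$ and all others from $Q_{\rho_-}^n$.*

The next lemma gives two sufficient conditions for regularity.

**Lemma 2.** *Under the standing assumptions:*

*(a) If $q_\rho$ does not depend on $\rho$, then $R^\star$ is regular.*

*(b) If $R^\star$ lies outside a finite set that depends only on $W$, then it is regular and $\rho_-=\rho_+$.*

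**Remark 2.** Part (a) applies whenever a transitive group of output permutations preserves the set of rows of $W$, because $q_\rho$ is then uniform. This covers the six-input, four-output example of [4, Sec. IV-C], in which partitioning helps. There, numerically, $\rho_-\approx0.25$, $\lambda\approx0.32$ and $\rho_+\approx0.39$.

### D. Unknown Source

The corners of $E_{\rm sp}$ depend only on the channel, so one threshold can serve many sources. Fix $W$, $t$ and a corner $R^\star$ with $0<\rho_-<\rho_+<1$. Let $\mathcal U$ be the open set of full-support sources $P$ on $\mathcal V$ with

$$tE_s'(\rho_-,P)<R^\star<tE_s'(\rho_+,P),$$

and assume it is nonempty. Each $P\in\mathcal U$ has dominant rate $R^\star$ and satisfies $\rho_-<\lambda(P)<\rho_+$. Define

$$\Psi_n(P)\triangleq n^{\lambda(P)(|\mathcal V|-2)/2}\cdot n^{-(1+\lambda(P))}e^{-nE_J(P)}.$$

**Theorem 4.** *Let $W$ be positive, with $R^\star$ and $\mathcal U$ as above.*

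*(a) Draw the codeword of $\boldsymbol v$ from $Q_{\rho_+}^n$ if*

$$|\mathcal T^k(\hat P_{\boldsymbol v})|\le n^{5/2-|\mathcal V|}e^{nR^\star},$$

*and from $Q_{\rho_-}^n$ otherwise. With a decoder that does not know the source, the ensemble error probability is at most $K\Psi_n(P)$ for large $n$, uniformly on compact subsets of $\mathcal U$.*

*(b) Let $R^\star$ be regular, and let $\mathcal U'\subseteq\mathcal U$ be open and nonempty. For large $n$, every code or ensemble of codes has error probability at least $\kappa\Psi_n(P)$ for some $P\in\mathcal U'$.*

At a regular corner, the minimax cost of not knowing the source is therefore the factor $n^{\lambda(|\mathcal V|-2)/2}$. The partition is that of [5, Lemma 4], with an explicit threshold. Ordering sequences by type class size is due, in universal source coding, to Kosut and Sankar [17].

## IV. Single Class Coding

It remains to treat $\lambda\in\{\rho_-,\rho_+\}$. This includes every case in which $E_{\rm sp}$ is differentiable at $R^\star$.

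**Theorem 5.** *Under the standing assumptions, let $R^\star$ be regular and let $\lambda\in\{\rho_-,\rho_+\}$. Then*

$$p_e^\star(n)\asymp n^{-(1+\lambda)/2}e^{-nE_J}\asymp n^{(1+\lambda)/2}\,\Pi_n.$$

*This order is attained by drawing all codewords from $Q_\lambda^n$.*

Thus the hypothesis of Theorem 2 cannot be dropped. Informally, about $\sqrt n$ dyadic groups of ranks contribute equally in Theorem 5, and they must share the weight in (8). Their number costs a factor $n^{1/2}$, and the sharing costs $n^{\lambda/2}$. When $\rho_-<\lambda<\rho_+$, the contributions decay geometrically away from the threshold, and both costs disappear.

Since $t=R^\star/E_s'(\lambda)$, Lemma 2(b) shows that, for fixed $P_V$ and $W$, Theorem 5 covers all but finitely many of the values of $t$ with $0<\rho_-=\rho_+<1$. Theorems 3 and 5 together give the following.

**Corollary 1.** *Under the standing assumptions, if $R^\star$ is regular, then an i.i.d. ensemble with at most two classes has error probability within a constant factor of $p_e^\star(n)$.*

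In this range, neither further classes nor expurgation can gain more than a constant factor. We do not determine the constant, and we do not know whether two classes suffice at every irregular rate.

## References

[1] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, 1980.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] Y. Zhong, F. Alajaji and L. L. Campbell, "On the joint source-channel coding error exponent for discrete memoryless systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] A. Tauste Campo, G. Vazquez-Vilar, A. Guillén i Fàbregas, T. Koch and A. Martinez, "A derivation of the source-channel error exponent using nonidentical product distributions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] S. A. Moeini and A. Guillén i Fàbregas, "Class-based expurgation attains Csiszár's expurgated source-channel exponent," arXiv:2507.03481, 2025.

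[6] I. Csiszár, "On the error exponent of source-channel transmission with a distortion threshold," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[7] I. Csiszár and G. Longo, "On the error exponent for source coding and for testing simple statistical hypotheses," *Studia Sci. Math. Hungar.*, vol. 6, 1971.

[8] R. L. Dobrushin, "Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix," *Theory Probab. Appl.*, vol. 7, 1962.

[9] Y. Altuğ and A. B. Wagner, "Refinement of the random coding bound," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] Y. Altuğ and A. B. Wagner, "Refinement of the sphere-packing bound: Asymmetric channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

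[12] B. Nakiboğlu, "A simple derivation of the refined sphere packing bound under certain symmetry hypotheses," arXiv:1904.12780.

[13] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, vol. 10, 1967.

[14] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] Y. Y. Shkel, V. Y. F. Tan and S. C. Draper, "Unequal message protection: Asymptotic and non-asymptotic tradeoffs," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[17] O. Kosut and L. Sankar, "Asymptotics and non-asymptotics for universal fixed-to-variable source coding," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

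[18] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Dokl. Math.*, vol. 82, 2010.

[19] T. van Erven and P. Harremoës, "Rényi divergence and Kullback-Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[20] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

## V. Proofs

Except in Lemma 3 and the proof of Theorem 1, $n$ is taken to be sufficiently large.

### A. Preliminaries

The function $\sum_ya_y^{1+\rho}$ is strictly convex in the vector $a_y=\sum_xQ(x)W(y|x)^\alpha$. Hence $q_\rho$ does not depend on the choice of maximizer. Limits of maximizers are maximizers, so $q_\rho$ is continuous on $(0,\infty)$. Since $a_y^{1+\rho}\ge w$, we have $q_\rho(y)\ge w$ and $0\le E_0(\rho)\le\log(1/w)$.

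It follows that $\Delta(\rho)/(1+\rho)$ is continuous and tends to $R^\star>0$. Hence $\mathcal Z$ is compact and

$$\Delta(\rho)/(1+\rho)\text{ is bounded away from zero outside any neighborhood of }\mathcal Z.\tag{9}$$

By the optimality of $\lambda$, the line of slope $R^\star$ supports $\overline E_0$ at $\lambda$. This gives the identity in (4) and shows that the convex hull of $\Delta$ vanishes at $\lambda$. If $\lambda\notin[\rho_-,\rho_+]$, then by (9) the function $\Delta$ would dominate an affine function that is positive at $\lambda$, a contradiction. Equivalence (6) follows from

$$E_J-[E_0(\rho)-tE_s(\rho)]=\Delta(\rho)+t\big[E_s(\rho)-E_s(\lambda)-(\rho-\lambda)E_s'(\lambda)\big],$$

because the last bracket is positive unless $\rho=\lambda$.

**Lemma 3.** *Let $S$ be a sum of $n$ independent random variables, each within $B>0$ of its mean, and let $\sigma^2=\operatorname{Var}S$.*

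*(a) If $\sigma>0$, every unit interval contains $S$ with probability at most $(1+2B)/\sigma$.*

*(b) Each of the events $\{S-\mathbb ES\le40B\}$ and $\{S-\mathbb ES\ge-40B\}$ has probability at least $\frac12+\frac1{4\sqrt n}$.*

*Proof.* By the Berry–Esseen theorem with constant at most one [18], the distribution function of $(S-\mathbb ES)/\sigma$ is uniformly within $B/\sigma$ of the standard normal one. This gives (a).

If $\sigma\le20B$, Chebyshev's inequality bounds each probability in (b) below by $3/4$. Otherwise $40B/\sigma<2$. The normal density exceeds $1/20$ on $[-2,2]$, so each probability is at least $\frac12+2B/\sigma-B/\sigma$. Finally, $\sigma\le B\sqrt n$. ∎

Define

$$G_n\triangleq n^{-(1+\lambda)/2}e^{kE_s(\lambda)},\qquad\Gamma_n\triangleq n^{-1/2}e^{-nE_{\rm sp}(R^\star)},$$

$$\phi(M)\triangleq\Gamma_n\min\{(M/M_\star)^{\rho_-},(M/M_\star)^{\rho_+}\}.$$

Here $\Gamma_n$ is exponentially small, since $E_{\rm sp}(R^\star)=\Delta(0)>0$. By (3) and (4),

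$$F_n(\rho,b)=\Gamma_n(M_\star b)^{-\rho}e^{n\Delta(\rho)},\tag{10}$$

$$G_n\Gamma_nM_\star^{-\lambda}\asymp n^{-(1+\lambda)}e^{-nE_J}.\tag{11}$$

We also use the identity

$$P_V^k(\boldsymbol v)=e^{kE_s(\lambda)}\tilde P^k(\boldsymbol v)^{1+\lambda}.\tag{12}$$

**Lemma 4.** *For every $r$, $p_r\le KG_nr^{-(1+\lambda)}$. If $|\log(r/M_\star)|\le2\sqrt n$, then also $p_r\ge\kappa G_nr^{-(1+\lambda)}$.*

*Proof.* Let $\tilde p_r$ be the $r$-th largest value of $\tilde P^k$. By (12), it suffices to compare $\tilde p_r$ with $1/(r\sqrt n)$. Under $\tilde P^k$, the variable $J=-\log\tilde P^k(\boldsymbol V)$ is an i.i.d. sum with mean $nR^\star+O(1)$ and variance of order $n$.

The number of sequences with $J\le x$ is $\mathbb E[e^J\mathbb 1\{J\le x\}]$. By Lemma 3(a), this is at most $Ke^x/\sqrt n$. Taking $x=-\log\tilde p_r$ gives the upper bound.

By the Berry–Esseen theorem, there is a constant $A$ such that $\mathbb P[x-A<J\le x]\ge n^{-1/2}$ whenever $|x-nR^\star|\le3\sqrt n$. At least $e^{x-A}/\sqrt n$ sequences then have $J\le x$. Taking $x=\log(r\sqrt n)+A$ gives $\tilde p_r\ge e^{-x}$. ∎

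Consequently, using $\epsilon_{\rm s}(M)\ge Mp_{2M}$ for the second bound,

$$\epsilon_{\rm s}(M)\le KG_nM^{-\lambda}\ \text{ for all }M,\qquad\epsilon_{\rm s}(M)\ge\kappa G_nM^{-\lambda}\ \text{ if }|\log(M/M_\star)|\le\sqrt n.\tag{13}$$

### B. Proof of Theorem 1(a)

For $\rho\in I$, define

$$\imath_\rho(x,y)\triangleq\log\frac{W(y|x)^\alpha}{\sum_{\bar x}Q_\rho(\bar x)W(y|\bar x)^\alpha},\qquad\mathsf P_\rho(x,y)\triangleq q_\rho(y)Q_\rho(x)e^{\imath_\rho(x,y)}.$$

Then $|\imath_\rho|\le\log(1/w)$, the distribution $\mathsf P_\rho$ has output marginal $q_\rho$, and

$$Q_\rho(x)W(y|x)=\mathsf P_\rho(x,y)\,e^{\rho\imath_\rho(x,y)-E_0(\rho)}.\tag{14}$$

There is $\sigma_0>0$ such that, for every $\rho\in I$, some $y$ satisfies $\operatorname{Var}_{\mathsf P_\rho}[\imath_\rho\mid Y=y]\ge\sigma_0^2$. Indeed, the largest conditional variance is continuous on the compact set of pairs $(\rho,Q)$ with $\rho\in I$ and $Q$ optimal. If it vanished, all rows of $W$ in the support of $Q$ would coincide. This would give $E_0(\rho)=0$, which positive capacity excludes.

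*The decoder.* Let

$$g_{\boldsymbol v}(\boldsymbol y)\triangleq\big(1+\sqrt n\,\|\hat P_{\boldsymbol y}-q_{\rho_{\boldsymbol v}}\|\big)^{d+1},\qquad S_{\boldsymbol v}\triangleq\sum_{l=1}^n\imath_{\rho_{\boldsymbol v}}(x_{\boldsymbol v,l},y_l).$$

The decoder maximizes $T_{\boldsymbol v}\triangleq b_{\boldsymbol v}e^{S_{\boldsymbol v}}/g_{\boldsymbol v}(\boldsymbol y)$, and we count ties as errors. There are $O((1+j)^{d-1})$ cells whose distance from $\hat P_{\boldsymbol y}$ lies between $j/\sqrt n$ and $(j+1)/\sqrt n$. So (8) gives

$$\sum_{\boldsymbol v}b_{\boldsymbol v}/g_{\boldsymbol v}(\boldsymbol y)\le K\quad\text{for every }\boldsymbol y.\tag{15}$$

*Competing codewords.* Call $\boldsymbol y$ *good* if every letter occurs in it at least $wn/2$ times. Put $\gamma(\boldsymbol y)=n^{-1/2}$ if $\boldsymbol y$ is good, and $\gamma(\boldsymbol y)=1$ otherwise. For fixed $\boldsymbol y$, a competing message $\bar{\boldsymbol v}$ and any $\theta$,

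$$\mathbb P[S_{\bar{\boldsymbol v}}\ge\theta]=\mathbb E_{\mathsf P^n_{\rho_{\bar{\boldsymbol v}}}}\big[e^{-S_{\bar{\boldsymbol v}}}\mathbb 1\{S_{\bar{\boldsymbol v}}\ge\theta\}\,\big|\,\boldsymbol Y=\boldsymbol y\big]\le K\gamma(\boldsymbol y)e^{-\theta}.$$

For good $\boldsymbol y$, this follows by summing Lemma 3(a) over unit intervals, since the conditional variance is at least $\sigma_0^2wn/2$. For other $\boldsymbol y$ it is immediate.

By the union bound and (15), the error probability given the transmitted codeword and the output is at most $\min\{1,K\gamma(\boldsymbol y)/T_{\boldsymbol v}\}$. Dropping the index $\boldsymbol v$ and using (14),

$$\mathbb E[p_e(\boldsymbol v)]\le e^{-nE_0(\rho)}\,\mathbb E_{\mathsf P_\rho^n}\Big[e^{\rho S}\min\big\{1,K\gamma(\boldsymbol Y)g(\boldsymbol Y)e^{-S}/b\big\}\Big].\tag{16}$$

*Outputs that are not good.* Use $\min\{1,x\}\le x^\rho$ and $g\le(1+\sqrt n)^{d+1}$. By Hoeffding's inequality, these outputs have $q_\rho^n$-probability at most $de^{-nw^2/2}$. Their contribution to (16) is therefore at most $KF_n(\rho,b)$.

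*Good outputs.* Split the coordinates into two halves, each of length at least $\lfloor n/2\rfloor$. For $h=1,2$, let $U_h$ be the vector of letter counts of $\boldsymbol Y$ in half $h$, minus its mean. Put $g_h=(1+\|U_h\|/\sqrt n)^{d+1}$. Then $g\le2^{d+1}(g_1+g_2)$, and $\mathbb Eg_h\le K$ by Hoeffding's inequality.

Since $\min\{1,\cdot\}$ is subadditive, it suffices to bound

$$\mathbb E\big[e^{\rho S}\min\{1,A_he^{-S}\}\big]=\mathbb E\big[A_h^\rho\,f(S-\log A_h)\big],$$

where $A_h=Kg_h/(b\sqrt n)$ and $f(x)=\min\{e^{\rho x},e^{-(1-\rho)x}\}$.

Condition on the inputs and outputs in half $h$, which fixes $A_h$. The rest of $S$ has variance at least $\lfloor n/2\rfloor w\sigma_0^2$. The function $f$ decays exponentially in both directions, uniformly over $\rho\in I$. By Lemma 3(a), its conditional expectation is at most $K/\sqrt n$. Finally, $\mathbb EA_h^\rho\le K(b\sqrt n)^{-\rho}$, and substituting in (16) proves (a). ∎

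### C. Proof of Theorem 1(b)

Let $D_{\boldsymbol v}$ be the decoding regions. Define

$$W_\rho(y|x)\triangleq\frac{W(y|x)^\alpha q_\rho(y)^{1-\alpha}}{z_\rho(x)},\qquad h_{\boldsymbol v}(\rho)\triangleq W_\rho^n(D_{\boldsymbol v}|\boldsymbol x_{\boldsymbol v}).$$

*Choice of parameters.* Each $h_{\boldsymbol v}$ is continuous. All entries of $W$ and $q_\rho$ lie in $[w,1]$, so $W_\rho\to W$ as $\rho\to0$, while $W_\rho(\cdot|x)-q_\rho\to0$ as $\rho\to\infty$. Thus

$$h_{\boldsymbol v}(0+)=1-p_e(\boldsymbol v),\qquad\limsup_{\rho\to\infty}\sum_{\boldsymbol v}h_{\boldsymbol v}(\rho)\le1.$$

At most two messages can have $h_{\boldsymbol v}>1/2$ everywhere. For every other message with $p_e(\boldsymbol v)<1/2$, choose $\rho_{\boldsymbol v}$ such that $h_{\boldsymbol v}(\rho_{\boldsymbol v})=1/2$. Put $\beta_{\boldsymbol v}=q_{\rho_{\boldsymbol v}}^n(D_{\boldsymbol v})$.

*One message.* Fix such a message and drop its index. Under $W_\rho^n(\cdot|\boldsymbol x)$, the variable $Z=\log\big(W^n(\boldsymbol Y|\boldsymbol x)/q_\rho^n(\boldsymbol Y)\big)$ is a sum of independent terms, each within $B=2\log(1/w)$ of its mean. Let $\mu=\mathbb EZ$ and $z=\prod_lz_\rho(x_l)$. Then

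$$p_e(\boldsymbol v)=z\,\mathbb E\big[e^{(1-\alpha)Z}\mathbb 1_{D^c}\big],\qquad\beta=z\,\mathbb E\big[e^{-\alpha Z}\mathbb 1_D\big].$$

Both $D$ and $D^c$ have probability $1/2$. By Lemma 3(b), each of $D^c\cap\{Z\ge\mu-40B\}$ and $D\cap\{Z\le\mu+40B\}$ has probability at least $1/(4\sqrt n)$. With $\kappa_1=e^{-40B}/4$, this gives

$$p_e(\boldsymbol v)\ge\kappa_1n^{-1/2}z\,e^{(1-\alpha)\mu},\qquad\beta\ge\kappa_1n^{-1/2}z\,e^{-\alpha\mu}.$$

Now $\alpha\rho=1-\alpha$, and $z^{1+\rho}\ge e^{-nE_0(\rho)}$ by Lemma 1. Multiplying the first inequality by the $\rho$-th power of the second yields

$$p_e(\boldsymbol v)\ge\kappa_1^{1+\rho}F_n(\rho,\beta).\tag{17}$$

*One cell.* Let $q$ and $q'$ be distributions in the same cell, with entries at least $w$. Since $\log x\le x-1$ and $\sum_y(q'(y)-q(y))=0$,

$$\log\frac{q'^n(\boldsymbol y)}{q^n(\boldsymbol y)}\le n\sum_y\big(\hat P_{\boldsymbol y}(y)-q(y)\big)\frac{q'(y)-q(y)}{q(y)}\le\frac dw\sqrt n\,\|\hat P_{\boldsymbol y}-q\|.$$

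Take for $q$ any one of the distributions $q_{\rho_{\boldsymbol v}}$ in the cell. The decoding regions are disjoint, so the sum of $\beta_{\boldsymbol v}$ over the cell is at most

$$\mathbb E_{q^n}\exp\Big(\frac dw\sqrt n\,\|\hat P_{\boldsymbol Y}-q\|\Big).$$

By Hoeffding's inequality, this is bounded by a constant $K_1\ge1$ that depends only on $W$. The weights $b_{\boldsymbol v}=\beta_{\boldsymbol v}/K_1$ satisfy (8), and (17) gives the claim with $\kappa_0=\kappa_1/K_1$. ∎

### D. Proof of Theorem 2

*Lower bound.* Split the ranks into consecutive blocks of size $M$. On each full block, any code has average error probability at least $\epsilon_{\rm ch}(M)$. Its overall error probability is therefore at least

$$\epsilon_{\rm ch}(M)\sum_{j\ge1}Mp_{jM}\ge\epsilon_{\rm ch}(M)\,\epsilon_{\rm s}(M).$$

This part holds for every source and channel.

For the upper bound, we extract allocations from two optimal channel codes and rescale them to cover all ranks.

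*Step 1: parameters of optimal channel codes.* Theorem 1(a), with $\rho=\rho_\pm$ and $b=1/M$, and (10) give

$$\epsilon_{\rm ch}(M)\le K\phi(M)\quad\text{for all }M.\tag{18}$$

Let $M$ be a power of two with $u\triangleq\log(M/M_\star)\in[-\sqrt n,\sqrt n]$. Apply Theorem 1(b) to an optimal channel code of size $M$. At most $B_n\triangleq(\sqrt n+1)^d$ cells meet the simplex, so the total weight is at most $B_n$. Also $4\epsilon_{\rm ch}(M)<1/2$, by (18).

By Markov's inequality, at least $M/2-2\ge M/4$ messages belong to the allocation and satisfy both $p_e(\boldsymbol v)\le4\epsilon_{\rm ch}(M)$ and $b_{\boldsymbol v}\le4B_n/M$. Call them *retained*. By (10) and (18), the parameter $\rho$ of a retained message satisfies

$$n\Delta(\rho)+\rho u\le\min\{\rho_-u,\rho_+u\}+K(1+\rho)\log n.\tag{19}$$

In particular, $\Delta(\rho)/(1+\rho)\le K/\sqrt n$.

By (5) and (6), the distance between $\mathcal Z$ and $\{0,\lambda,1\}$ is positive. Denote it by $2\eta$. By (9), every retained parameter is within $\eta$ of $\mathcal Z$. It therefore lies in $I=[\eta,1-\eta]$ and satisfies $|\rho-\lambda|\ge\eta$.

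*Step 2: a switching size.* Call $M$ *steep* if at least $M/8$ retained messages have $\rho\ge\lambda+\eta$. If $M$ is not steep, at least $M/8$ have $\rho\le\lambda-\eta$.

For the smallest $M$ considered, $u\le-\sqrt n/2$, and (19) gives $\rho\ge\rho_+-o(1)>\lambda$. For the largest, it gives $\rho\le\rho_-+o(1)<\lambda$. So there is an $M$ such that $M$ is steep and $2M$ is not, with both in the range considered. Fix it, and put $\epsilon=\max\{\epsilon_{\rm ch}(M),\epsilon_{\rm ch}(2M)\}$.

In the code of size $M$, group the retained messages with $\rho\ge\lambda+\eta$ by cell. Discard the groups with fewer than $M/(16B_n)$ members. By (8), a remaining group $c$ with $m_c$ members contains one of weight at most $1/m_c$. Let $\rho_c$ be its parameter. Since $F_n$ decreases in $b$, we obtain a list of pairs $(\rho_c,m_c)$, at most one per cell, with

$$\sum_cm_c\ge M/16,\qquad m_c\ge M^{1-\eta/2},\qquad F_n(\rho_c,1/m_c)\le K\epsilon.\tag{20}$$

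The middle bound holds because $M$ is exponential in $n$ and $B_n$ is polynomial. In the same way, the code of size $2M$ yields a second list satisfying (20), with every $\rho_c\le\lambda-\eta$.

*Step 3: an allocation for the source.* For each integer $l$ with $2^lM\ge1$, consider the messages with ranks in $[2^lM,2^{l+1}M)$. Use the first list if $l<0$ and the second if $l\ge0$. Give the parameter $\rho_c$ to at most $m_{c,l}\triangleq\lceil16\cdot2^lm_c\rceil$ of these messages, each with weight

$$b=\frac{\theta_l}{m_{c,l}},\qquad\theta_l\triangleq\frac1{4(1+|l|)^2}.$$

By (20), every message can be served. Condition (8) holds because $\sum_l\theta_l<1$.

For $l\ge0$ we have $m_{c,l}/m_c\le17\cdot2^l$. For $l<0$ we have $1/m_c\le M^{-(1-\eta/2)}\le2^{l(1-\eta/2)}$, and so $m_{c,l}/m_c\le17\cdot2^{l(1-\eta/2)}$. In the latter case, $(1-\eta/2)\rho_c\ge\lambda+\eta/2$. In both cases, therefore,

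$$F_n(\rho_c,b)=F_n(\rho_c,1/m_c)\Big(\frac{m_{c,l}}{m_c\theta_l}\Big)^{\rho_c}\le K\epsilon\,\theta_l^{-1}2^{\lambda l-\eta|l|/2}.$$

By Lemma 4, these ranks have total probability at most $KG_n(2^lM)^{-\lambda}$. Theorem 1(a) and (13) now give

$$p_e^\star(n)\le K\epsilon\,G_nM^{-\lambda}\sum_l\theta_l^{-1}2^{-\eta|l|/2}\le K\epsilon\,\epsilon_{\rm s}(2M)\le K\Pi_n.\qquad∎$$

### E. The Converse at a Regular Rate

At a regular rate, the constraints (8) reduce to a single one.

**Lemma 5.** *Let $R^\star$ be regular and satisfy (5). For every code there are numbers $a_{\boldsymbol v}\ge0$ with $\sum_{\boldsymbol v}a_{\boldsymbol v}\le1$ and the following property. For every real $M$ with $|\log(M/M_\star)|\le2\sqrt n$,*

$$a_{\boldsymbol v}\le1/M\quad\Longrightarrow\quad p_e(\boldsymbol v)\ge\kappa\,\phi(M).$$

*The constant depends only on $W$ and $R^\star$.*

*Proof.* By (7) and compactness, $\mathcal Z$ is finite. Let $\delta(\rho)$ be the distance from $\rho$ to $\mathcal Z$. By (7) and (9),

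$$\Delta(\rho)\ge\kappa(1+\rho)\min\{\delta(\rho)^2,1\}.\tag{21}$$

We first show that $\|q_\rho-q_{\rho_0}\|\le K|\rho-\rho_0|$ near each $\rho_0\in\mathcal Z$. Let $\hat q_\rho(y)\propto\big(\sum_xQ_{\rho_0}(x)W(y|x)^\alpha\big)^{1+\rho}$. Averaging Lemma 1 over $Q_{\rho_0}$ gives

$$\rho D_\alpha(\hat q_\rho\|q_\rho)\le E_0(\rho)-E_0(Q_{\rho_0},\rho)\le E_{\rm sp}(R^\star)+\rho R^\star-E_0(Q_{\rho_0},\rho),$$

where $D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_yp(y)^\alpha q(y)^{1-\alpha}$. The right side is smooth, nonnegative and zero at $\rho_0$, so it is $O((\rho-\rho_0)^2)$. Pinsker's inequality $D_\alpha(p\|q)\ge\frac\alpha2\|p-q\|_1^2$ [19, Theorem 31] gives $\|\hat q_\rho-q_\rho\|\le K|\rho-\rho_0|$. The claim follows because $\hat q_\rho$ is smooth and $\hat q_{\rho_0}=q_{\rho_0}$.

Let $\mathcal F=\{q_\rho:\rho\in\mathcal Z\}$. The claim and (21) imply that $\Delta(\rho)/\rho\ge\kappa\operatorname{dist}(q_\rho,\mathcal F)^2$ for all $\rho>0$. The allocation of Theorem 1(b) therefore satisfies

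$$\sum_{\boldsymbol v}b_{\boldsymbol v}e^{-n\Delta(\rho_{\boldsymbol v})/(2\rho_{\boldsymbol v})}\le\sum_{\text{cells }\mathcal B}e^{-\kappa n\operatorname{dist}(\mathcal B,\mathcal F)^2}\le K_2$$

for a constant $K_2$. For messages in the allocation, let $a_{\boldsymbol v}$ be the summand on the left divided by $3K_2$. Put $a_{\boldsymbol v}=1/3$ for the at most two exceptional messages, and $a_{\boldsymbol v}=0$ if $p_e(\boldsymbol v)\ge1/2$. For these last two kinds of message the implication is trivial, since $1/M$ and $\phi(M)$ tend to zero.

Now take a message in the allocation with $a_{\boldsymbol v}\le1/M$. Let $\rho$ be its parameter and put $u=\log(M/M_\star)$. By Theorem 1(b) and (10),

$$p_e(\boldsymbol v)\ge\kappa_0\Gamma_n\exp\big(\rho(u-K_3)+n\Delta(\rho)/2\big),\qquad K_3=\log(3K_2/\kappa_0).$$

Replacing $\rho$ in the first term by the nearest point of $\mathcal Z$ changes that term by at most $3\sqrt n\,\delta(\rho)$. By (21) and $\delta(\rho)\le1+\rho$, the quantity $n\Delta(\rho)/2-3\sqrt n\,\delta(\rho)$ is bounded below by a constant. So the argument of the exponential is at least $\min\{\rho_-u,\rho_+u\}-K$. ∎

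Taking $M=M_\star$, we see that in any code

$$\text{at most }M_\star\text{ messages have }p_e(\boldsymbol v)<\kappa\Gamma_n.\tag{22}$$

Hence $\epsilon_{\rm ch}(\lceil2M_\star\rceil)\ge\kappa\Gamma_n$. On the other hand, (18) and (4) give $\epsilon_{\rm ch}(M)\le K\Gamma_n(M/M_\star)^\lambda$ for all $M$. With (11) and (13), this shows that at every regular rate

$$\Pi_n\asymp n^{-(1+\lambda)}e^{-nE_J}.\tag{23}$$

### F. Proof of Theorem 3

The lower bound follows from $p_e^\star(n)\ge\Pi_n$ and (23).

For the upper bound, let $u_r=\log(r/M_\star)$. Give rank $r$ the parameter $\rho_+$ if $u_r\le0$ and $\rho_-$ otherwise, together with the weight

$$b_r=\frac{\theta}{r(1+|u_r|)^2}.$$

The sum of $1/r$ over any unit interval of values of $u_r$ is at most $2$. Hence $\sum_rb_r\le1$ for a small absolute constant $\theta$.

Let $\eta=\min\{\rho_+-\lambda,\lambda-\rho_-\}>0$. By Theorem 1(a), Lemma 4 and (10), the ensemble error probability is at most

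$$KG_n\Gamma_nM_\star^{-\lambda}\sum_r\frac{(1+|u_r|)^2e^{-\eta|u_r|}}r\le KG_n\Gamma_nM_\star^{-\lambda}.$$

Now apply (11). Maximum a posteriori decoding can only lower the error probability. ∎

### G. Proof of Theorem 4

Let $s=|\mathcal V|-1$, and write $k_i$ for the number of occurrences of the letter $i$.

*Part (a).* For a type class $T$, put $u(T)=\log(n^{s-1}|T|/M_\star)$. The stated partition uses $\rho_+$ exactly when $u\le0$.

For $\delta>0$, call $T$ *$(i,j)$-skewed* if $k_i\ge(1+\delta)(k_j+1)$. Changing one occurrence of $i$ into $j$ multiplies $|T|$ by $k_i/(k_j+1)$. Thus, once the other $s-1$ counts are fixed,

$$\text{the values of }u\text{ on }(i,j)\text{-skewed types are at least }\log(1+\delta)\text{ apart}.\tag{24}$$

Since $\mathcal U$ is nonempty, $R^\star<t\log|\mathcal V|$. For small $\delta$, every type with $|u|\le\delta n$ is then bounded away from uniform, and is skewed for some pair of letters. By (24), these types contribute $O(n^{s-1})$ to $\sum_T(1+|u(T)|)^{-2}$. The other types contribute $O(n^{s-2})$. So for a small constant $\theta$, the weights

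$$b_{\boldsymbol v}=\frac{\theta}{n^{s-1}|T|\,(1+|u(T)|)^2},\qquad\boldsymbol v\in T,$$

sum to at most one. They do not depend on the source, and neither does the decoder of Theorem 1(a).

Fix $P\in\mathcal U$, with parameter $\lambda$ and tilted distribution $\tilde P$. Let $2\eta=\min\{\rho_+-\lambda,\lambda-\rho_-\}$. Theorem 1(a) and (10) give $\mathbb E[p_e(\boldsymbol v)]\le K\Gamma_ne^{\lambda u-\eta|u|}$. By (12), the ensemble error probability is at most

$$K\Gamma_nM_\star^{-\lambda}e^{kE_s(\lambda)}\,n^{\lambda(s-1)}\sum_T\tilde P^k(T)^{1+\lambda}e^{-\eta|u(T)|}.\tag{25}$$

By Stirling's formula, $\max_T\tilde P^k(T)\le Kn^{-s/2}$. We also claim that

$$\sum_T\tilde P^k(T)e^{-\eta|u(T)|}\le Kn^{-1/2}.$$

To see this, choose letters with $\tilde P(i)>\tilde P(j)$ and a sufficiently small $\delta$. Outside an event of exponentially small probability, the type is $(i,j)$-skewed and $k_i+k_j\ge\delta k$. Given the other counts, $k_i$ is binomial, and its point probabilities are at most $K/\sqrt n$ when $k_i+k_j\ge\delta k$. The claim now follows from (24).

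The sum in (25) is therefore at most $Kn^{-(\lambda s+1)/2}$. By (11), expression (25) is at most $K\Psi_n(P)$. All of these estimates are uniform on compact subsets of $\mathcal U$.

*Part (b).* Fix $P^\circ\in\mathcal U'$, with parameter $\lambda$ and tilted distribution $\tilde P^\circ$. Choose letters with $\tilde P^\circ(i)>\tilde P^\circ(j)$. Near $\tilde P^\circ$, the distributions of entropy $R^\star/t$ form a smooth manifold $\mathcal M$ of dimension $s-1$. We take $\mathcal M$ small enough that, for each $\tilde P\in\mathcal M$, the source $P\propto\tilde P^{1+\lambda}$ lies in $\mathcal U'$ and $\tilde P(i)/\tilde P(j)$ stays in a compact subset of $(1,\infty)$. Each such source has the same parameter $\lambda$.

Let $\tilde P\in\mathcal M$ and $|x-nR^\star|\le\sqrt n$, and put $J=-\log\tilde P^k(\boldsymbol v)$. There are at least $\kappa n^{(s-1)/2}$ ways to fix the counts of the letters other than $i,j$ within $\sqrt k$ of their means. Changing an $i$ into a $j$ raises $J$ by an amount between two positive constants. So, for each choice of the other counts, some $k_i$ within $O(\sqrt n)$ of its mean gives $J\in[x,x+K_4]$.

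The resulting types lie within $K_5/\sqrt n$ of $\tilde P$. By Stirling's formula, each has $\tilde P^k$-probability at least $\kappa n^{-s/2}$. Their union $\mathcal S(\tilde P)$ thus has probability at least $\kappa_2/\sqrt n$, and so

$$|\mathcal S(\tilde P)|\ge\kappa_2e^x/\sqrt n.$$

The constants $K_4$, $K_5$ and $\kappa_2$ do not depend on $\tilde P$ or $x$.

Choose $N\asymp n^{(s-1)/2}$ points $\tilde P_1,\dots,\tilde P_N\in\mathcal M$ at mutual distances greater than $2K_5/\sqrt n$, with corresponding sources $P_1,\dots,P_N$. Define $x$ by $e^x=2\sqrt nM_\star/(\kappa_2N)$, so that $x=nR^\star+O(\log n)$. The sets $\mathcal S(\tilde P_m)$ are disjoint, and their union has at least $2M_\star$ elements.

By (22), in any code at least $M_\star$ of these elements have error probability at least $\kappa\Gamma_n$. Write $p_e(P_m)$ for the error probability under the source $P_m$. By (12),

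$$\frac1N\sum_{m=1}^Ne^{-kE_s(\lambda,P_m)}p_e(P_m)\ge\kappa\,\frac{M_\star}N\,\Gamma_ne^{-(1+\lambda)x}\ge\kappa N^\lambda n^{-(1+\lambda)/2}\Gamma_nM_\star^{-\lambda}.$$

By (11), the average of $p_e(P_m)/\Psi_n(P_m)$ over $m$ is at least $\kappa$. The sources $P_m$ do not depend on the code, so the same bound holds for ensembles. ∎

### H. Proof of Theorem 5

*Upper bound.* Take $\rho_{\boldsymbol v}=\lambda$ and $b_{\boldsymbol v}=\tilde P^k(\boldsymbol v)$ in Theorem 1(a). By (12), the error probability is at most $Kn^{-(1+\lambda)/2}e^{-nE_0(\lambda)+kE_s(\lambda)}$. Since $\lambda\in\mathcal Z$, we have $E_0(\lambda)-tE_s(\lambda)=E_J$.

*Lower bound.* Let $L=\lfloor\sqrt n/2\rfloor$. Choose $L$ powers of two $M$ with $\log(M/M_\star)$ in $[\sqrt n/2,\sqrt n]$ if $\lambda=\rho_-$, and in $[-\sqrt n,-\sqrt n/2]$ otherwise. In either case,

$$\phi(LM/4)=\Gamma_n\Big(\frac{LM}{4M_\star}\Big)^\lambda.$$

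Take any code, with the weights $a_{\boldsymbol v}$ of Lemma 5. The $L$ rank intervals $[M,2M)$ are disjoint, so at least $L/2$ of them have total weight at most $2/L$. In each such interval, at least $M/2$ messages have $a_{\boldsymbol v}\le4/(LM)$.

By Lemma 5, each of these messages has error probability at least $\kappa\phi(LM/4)$. By Lemma 4, each has probability at least $\kappa G_nM^{-(1+\lambda)}$. Each such interval therefore contributes at least $\kappa L^\lambda G_n\Gamma_nM_\star^{-\lambda}$. Summing over the intervals and using (11),

$$p_e^\star(n)\ge\kappa L^{1+\lambda}n^{-(1+\lambda)}e^{-nE_J}\ge\kappa\,n^{-(1+\lambda)/2}e^{-nE_J}.$$

The comparison with $\Pi_n$ follows from (23). ∎

### I. Proof of Lemma 2

*Part (a).* Let $q_\rho=q$ for all $\rho$. By Lemma 1, $E_0=\max_xf_x$, where $f_x(\rho)=-(1+\rho)\log z_\rho(x)$. Differentiating twice,

$$f_x''(\rho)=-\alpha^3\operatorname{Var}_{W_\rho(\cdot|x)}\Big[\log\frac{W(Y|x)}{q(Y)}\Big].$$

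This is negative unless $W(\cdot|x)=q$, in which case $f_x\equiv0$. So $\Delta$ is the minimum of finitely many smooth nonnegative functions, each of which either has a positive second derivative or has no zero. This implies (7).

*Part (b).* The function $E_{\rm sp}$ is finite, and it is first-order definable in the real field with exponentiation. This structure is o-minimal [20]. In an o-minimal expansion of the real field, every definable function of one variable is twice continuously differentiable outside a finite set [21, Ch. 7].

Let $R^\star$ lie outside that set. Each $\rho\in\mathcal Z$ gives a supporting line of $E_{\rm sp}$ at $R^\star$ with slope $-\rho$, so $\mathcal Z=\{\lambda\}$. For small $h$, the bound $E_0(\rho)\le E_{\rm sp}(R^\star+h)+\rho(R^\star+h)$ and Taylor's theorem give

$$\Delta(\rho)\ge(\lambda-\rho)h-Kh^2.$$

Taking $h=(\lambda-\rho)/(2K)$, for $\rho$ near $\lambda$, proves (7). ∎
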